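\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\qed}{\hfill$\square$}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\avg}{avg}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\title{\bf Robust counting of overlapping regular signals\\ in even dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the problem of counting landmarks from finitely many imprecise readings of the number of landmarks within range. The supports of the landmarks' signals have unknown shapes. We assume that each satisfies a two-sided rolling ball condition with a known radius $r$, and that no point lies in more than a known number $M\ge2$ of them; general position is not assumed. In every even dimension $d$, we show that readings whose spacing and position error are at most $c_d\,r/(M^2\log^{2d}M)$ determine the sum of the Euler characteristics of the supports exactly. For contractible supports this sum is the number of landmarks. The required resolution depends neither on that number nor on the size of the region. It is optimal up to the logarithmic factor, in the plane already for convex supports, whereas in odd dimensions no positive resolution determines the sum. In the plane we also obtain a counting formula, which consists of running the wave equation for a short time and integrating a rounding error, and a stability estimate of optimal order in the $L^2$ norm.
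\end{abstract}

\section{Introduction}

Consider an agent sent to survey a region that contains an unknown number of landmarks. Each landmark can be sensed from a compact set, the support of its signal, whose shape the agent does not know. Wherever the agent stops, it learns how many supports it is standing in, but not which ones. It stops only finitely many times, it knows its own position only approximately, and a reading taken near the edge of a support may or may not include that landmark. A fixed network of counting sensors would collect data of the same kind.

Two questions arise. Do such data determine the number of landmarks at all, given that the supports may touch or cut out cells too small for the agent to notice? If they do, how fine must the survey be? Some restriction on the shapes is needed, since otherwise a support could be cut in two along a curve that avoids all the readings. We use the standard restriction of digital geometry: a ball of radius $r$ can roll along each boundary on either side. We also assume a bound $M$ on the number of signals that overlap at a point. Nothing else is assumed about the relative position of the supports.

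Our starting point is the paper of K\"ose and Liberzon~\cite{KL}, in which the agent moves on a circle, the supports are disks, and the count is unknown at its discontinuities. They show that when the arrangement is robust, meaning that small perturbations preserve the sequence of counts, the data determine how many supports meet the circle in a proper arc. The number of supports containing the whole circle is in general confined only to an interval. Robustness is there a hypothesis on the arrangement. We show that for an agent surveying a region of the plane the total count is stable by itself, for all arrangements in our class, and we determine how stable it is.

For a count function $f$ known at every point, the problem was solved by Baryshnikov and Ghrist~\cite{BG}. The integral of $f$ with respect to the Euler characteristic, $\sum_{k\ge1}\chi(\{f\ge k\})$, equals the sum of the Euler characteristics of the supports. Evaluating it from samples is a recognized difficulty of that theory, because a component of a level set contributes fully however small it is. Numerical approximation is surveyed in~\cite[\S\S16--18]{CGR}, and it motivated the real-valued theory of~\cite{BG2}. Krupa~\cite{Krupa} analyzes the errors that occur on grids, where the discretized integral is no longer additive.

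Sampling theorems are available for a single regular set; see~\cite{Serra,NSW,LR}, and~\cite{Gray} for the computation of the Euler characteristic from local pixel patterns. The recent paper~\cite{KMM} treats overlaps of sets that are sampled separately. These results do not apply to our data, since the individual supports are not observed and the level sets of their sum have corners and arbitrarily small components. We know of no earlier result that gives the exact count from anonymous samples at a resolution depending only on $r$ and $M$.

Our main result is that, in even dimension $d$ and for large $M$, the coarsest resolution $h_*$ that always determines the sum of the Euler characteristics satisfies
\[
c_d\,\frac{r}{M^2\log^{2d}M}\ \le\ h_*\ \le\ C_d\,\frac{r}{M^2}\,.
\]
Section~\ref{s-prelim} defines configurations and samples. Section~\ref{s-wave} treats the plane by means of the wave equation, and gives a counting formula and an $L^2$ stability estimate (Theorem~\ref{t-wave}). For sufficiently large supports, it also shows how readings inside a circle settle the ambiguity left in~\cite{KL} (Remark~\ref{r-circle}). The next two sections do not depend on it. In Section~\ref{s-parity} we express the Euler characteristic through parities of vertex counts on simplices (Lemma~\ref{l-parity}), and show that a linear filter applied to the anonymous data recovers the sum of these parities on most simplices of even dimension (Proposition~\ref{p-local}). In Section~\ref{s-exact} we remove the remaining errors by reading the count off as a winding number (Theorem~\ref{t-winding}), which yields the sampling theorem (Theorem~\ref{t-sampling}). Section~\ref{s-sharp} constructs configurations in which one landmark is hidden among the others (Theorem~\ref{t-sharp}) and shows that odd dimensions admit no such sampling theorem (Proposition~\ref{p-odd}).

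\section{Configurations and samples}\label{s-prelim}

We write $B(z,s)$ for an open ball in $\R^d$, $\avg_B$ for the mean value over $B$, and $\rd(x):=\lfloor x+\frac12\rfloor$ for the nearest integer. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

\begin{Definition}\rm
A nonempty compact set $K\subset\R^d$ is \emph{$r$-regular} if for every $y\in\partial K$ there is a unit vector $\nu(y)$ such that $B(y-r\nu(y),r)\subset K$ and $B(y+r\nu(y),r)\cap K=\emptyset$.
\end{Definition}

Balls of radius at least $r$ are $r$-regular. So are smooth convex sets in the plane with curvature at most $1/r$, by Blaschke's rolling theorem~\cite{Schneider}. Let $\delta$ be the signed distance to $\partial K$, positive inside, so that $K=\{\delta\ge0\}$. We use the following standard facts about $r$-regular sets, which come from the theory of sets of positive reach~\cite[\S\S4--5]{Federer}.
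\begin{itemize}
\item[(F1)] $\partial K$ is a $C^1$ hypersurface and $\nu$ is $(1/r)$-Lipschitz. The map $(y,s)\mapsto y+s\nu(y)$ is a homeomorphism from $\partial K\times(-r,r)$ onto $\{|\delta|<r\}$. In these coordinates $\delta=-s$ and $\nabla\delta=-\nu(y)$.
\item[(F2)] $\nabla\delta$ is $(2/r)$-Lipschitz on $\{|\delta|\le r/2\}$.
\item[(F3)] (Steiner's formula.) If $d=2$ and $|t|<r$, then $\area\{\delta>-t\}=\area(K)+t\,\mathrm{length}(\partial K)+\pi t^2\chi(K)$.
\end{itemize}

We fix a bounded Borel set $\Omega\subset\R^d$, the region being surveyed, and an integer $M\ge2$.

\begin{Definition}\rm
An \emph{$(r,M)$-configuration} is a finite list $\cK=(K_1,\dots,K_n)$ of $r$-regular subsets of $\Omega$, called \emph{supports}, whose \emph{count function} $f:=\sum_i\one_{K_i}$ satisfies $f\le M$. We put
\[
\chi(\cK):=\sum_{i=1}^n\chi(K_i)\,.
\]
\end{Definition}

The number $\chi(\cK)$ is the Euler integral of~\cite{BG}. It equals $n$ when the supports are contractible, and it determines $n$ whenever they share a known nonzero Euler characteristic. We write $\delta_i$ for the signed distance associated with $K_i$.

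\begin{Definition}\label{d-sample}\rm
A \emph{sample of resolution $h$} of $\cK$ consists of a finite set $P\subset\R^d$, such that every point of $\Omega$ is within distance $h$ of $P$, and of integer readings $Y(p)$, $p\in P$, such that
\[
\#\{i:\delta_i(p)>h\}\ \le\ Y(p)\ \le\ \#\{i:\delta_i(p)\ge-h\}\,.
\]
Its \emph{interpolant} $\tilde f$ is $0$ outside $\Omega$, and at $x\in\Omega$ it equals the reading at the point of $P$ nearest to $x$, with ties broken in a fixed order.
\end{Definition}

Exact readings $Y(p)=f(p)$ are allowed. So are readings taken at unknown points within distance $h$ of the nominal ones, with any convention on the boundaries of the supports. The agent knows $\Omega$, $r$, $M$ and the sample.

\begin{Example}\rm
Place three closed unit disks symmetrically about the origin, with centers at distance $1+\eps$ from it. The set $\{f\ge1\}$ has a hole of diameter $O(\eps)$ and $\{f\ge2\}$ consists of three lenses, so the Euler integral is $0+3=3$. If the hole is missed and assigned the value $1$, the result is $1+3=4$. As $\eps$ is arbitrary, no fixed resolution can be relied upon to detect all the features of the level sets.
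\end{Example}

What a sample does provide is an approximation in the mean. For $\rho>0$ let
\[
\|g\|_\rho:=\sup_{z\in\R^d}\ \avg_{B(z,\rho)}|g|\,.
\]
By Fubini's theorem, $\avg_{B(z,R)}|g|\le2^d\|g\|_\rho$ for all $R\ge\rho$.

\begin{Lemma}\label{l-basic}
Let $\cK$ be an $(r,M)$-configuration.
\begin{itemize}
\item[(i)] At most $(2+s/r)^dM$ supports meet a given closed ball of radius $s$.
\item[(ii)] If $h\le\rho\le r/10$, then every sample of resolution $h$ satisfies $\|\tilde f-f\|_\rho\le CMh/\rho$.
\end{itemize}
\end{Lemma}

\textbf{Proof.} By (F1), every point of $K_i$ lies in a closed ball of radius $r$ contained in $K_i$. A support that meets the given ball therefore contains a ball of radius $r$ inside the concentric ball of radius $s+2r$. Integrating $f\le M$ over the latter gives (i).

For $x\in\Omega$, both $f(x)$ and $\tilde f(x)$ lie between $\#\{i:\delta_i(x)>2h\}$ and $\#\{i:\delta_i(x)\ge-2h\}$. Hence $|\tilde f-f|\le\sum_i\one_{\{|\delta_i|\le2h\}}$. By (i), at most $CM$ of these sets meet $B(z,\rho)$. If the $i$th one does, then $|\delta_i|\le4\rho\le r/2$ on the ball, and by (F2) the derivative of $\delta_i$ in the fixed direction $\nabla\delta_i(z)$ is at least $1/2$ there. The intersection thus has volume at most $Ch\rho^{d-1}$, and (ii) follows.\qed

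\section{Counting with the wave equation}\label{s-wave}

In this section $d=2$. Let $W_tF:=\cos(t\sqrt{-\Delta})F$ be the solution at time $t$ of the wave equation with initial position $F$ and zero initial velocity. The operator $W_t$ is a contraction of $L^2(\R^2)$. If $F$ has compact support, then so does $W_tF$, and $\int W_tF=\int F$. For smooth $F$, with $\bar F(s)$ denoting the mean of $F$ on the circle of radius $s$ about $z$, Poisson's formula~\cite[\S2.4]{Evans} and an integration by parts give
\begin{equation}\label{e-poisson}
W_tF(z)=\frac{\partial}{\partial t}\int_0^t\frac{s\bar F(s)\,ds}{\sqrt{t^2-s^2}}
=F(z)+\int_0^t\frac{t\bar F'(s)\,ds}{\sqrt{t^2-s^2}}\,.
\end{equation}

The indicator of a half-plane splits into two fronts of height $1/2$ that travel in opposite directions. For a regular set this remains true up to a uniformly small error.

\begin{Lemma}\label{l-wave}
Let $K\subset\R^2$ be $r$-regular, let $0<t\le r/10$, and put $u_K:=\frac12(\one_{\{\delta>t\}}+\one_{\{\delta>-t\}})$. Then, almost everywhere,
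\[
|W_t\one_K-u_K|\le0.6\,(t/r)\,\one_{\{|\delta|<t\}}\,.
\]
\end{Lemma}

\textbf{Proof.} We scale so that $r=1$. The last integral in~\eqref{e-poisson} is the convolution of $\nabla F$ with an integrable vector field, and $\nabla\one_K=-\nu\,d\ell$, where $\ell$ is arclength on $\partial K$. Mollifying $\one_K$ and passing to the limit in $L^1$, we get for almost every $z$
\begin{equation}\label{e-boundary}
W_t\one_K(z)=\one_K(z)-\frac{I}{2\pi},\qquad
I:=\int_{\partial K\cap B(z,t)}\frac{t}{\sqrt{t^2-q}}\,\frac pq\,d\ell\,,
\end{equation}
where $q:=|y-z|^2$ and $p:=(y-z)\cdot\nu(y)$ for $y=y(\ell)\in\partial K$. Put $a:=\delta(z)$. If $|a|>t$, then $I=0$ and the claim holds. The cases $|a|\in\{0,t\}$ form a null set, so we assume $0<|a|<t$.

Inside $B(z,t)$ we have $q''=2+2(y-z)\cdot y''\in[2-2t,2+2t]$ almost everywhere, so $q$ is strictly convex along each component of $\partial K\cap B(z,t)$. Each component is therefore an arc, with $q=t^2$ at its ends and with one critical point of $q$. At a critical point $z$ lies on the normal through $y$, so by (F1) there is exactly one component. We measure $\ell$ from its critical point, where $q=a^2$ and $p=a$.

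Introduce the coordinate $\xi:=\sgn(\ell)\sqrt{q-a^2}\in(-b,b)$, where $b:=\sqrt{t^2-a^2}$. The quantity $(q')^2=\int_0^\ell2q''q'$ lies between $4(1-t)\xi^2$ and $4(1+t)\xi^2$. Hence $J:=d\ell/d\xi$ lies between $(1+t)^{-1/2}$ and $(1-t)^{-1/2}$, and $|J-1|\le0.6\,t$. Since $\nu'$ is tangent to the curve and $|\nu'|\le1$, we also have $|p'|\le|q'|/2$, and so $|p-a|\le\xi^2/2$. Thus
\[
I=\int_{-b}^b\frac{t}{\sqrt{b^2-\xi^2}}\,\frac{pJ}{a^2+\xi^2}\,d\xi,
\qquad|pJ-a|\le0.6\,(t|a|+\xi^2)\,.
\]
The elementary integrals
\[
\int_{-b}^b\frac{t|a|\,d\xi}{\sqrt{b^2-\xi^2}\,(a^2+\xi^2)}=\pi,\qquad
\int_{-b}^b\frac{d\xi}{\sqrt{b^2-\xi^2}}=\pi
\]
now give $|I-\pi\sgn a|\le1.2\,\pi t$. As $\one_K(z)-\frac12\sgn a=\frac12=u_K(z)$, the claim follows from~\eqref{e-boundary}.\qed

For compactly supported $F\in L^2(\R^2)$, we round $W_tF$ to the nearest multiple of $1/2$ and integrate the rounding error:
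\[
E_t(F):=\frac1{\pi t^2}\int_{\R^2}\Big(\tfrac12\rd(2W_tF)-W_tF\Big)\,dz\,.
\]

\begin{Theorem}\label{t-wave}
Let $\cK$ be a planar $(r,M)$-configuration with count function $f$, and let $0<t\le r/(25M)$. Then $\chi(\cK)=E_t(f)$. More generally, for every integer-valued and compactly supported $F\in L^2(\R^2)$,
\[
|E_t(F)-\chi(\cK)|\le\frac{11}{t^2}\,\|F-f\|_{L^2}^2\,.
\]
\end{Theorem}

\textbf{Proof.} The function $u:=\sum_iu_{K_i}$ takes values in $\frac12\Z$, and (F3) gives $\int u=\int f+\pi t^2\chi(\cK)$. By Lemmas~\ref{l-basic}\,(i) and~\ref{l-wave}, the difference $e:=W_tf-u$ satisfies $|e|\le(2.1)^2M\cdot0.6\,t/r<1/8$ almost everywhere. With $g:=F-f$ we have $W_tF=u+e+W_tg$, and therefore
\[
\pi t^2\big(E_t(F)-\chi(\cK)\big)=\int\tfrac12\rd(2e+2W_tg)-\int g\,.
\]
Where the first integrand has absolute value $k/2$ with $k\ge1$, we must have $|W_tg|\ge k/2-3/8\ge k/8$. This integrand is thus at most $32|W_tg|^2$ in absolute value. Since $W_t$ is a contraction and $|g|\le g^2$, the right-hand side is at most $33\|g\|_{L^2}^2$ in absolute value.\qed

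Taking $t=r/(25M)$ and letting $F$ be a second count function, we obtain a stability estimate for the Euler integral.

\begin{Corollary}\label{c-stable}
Any two planar $(r,M)$-configurations $\cK,\cK'$ with count functions $f,f'$ satisfy
\[
|\chi(\cK)-\chi(\cK')|\le7000\,(M/r)^2\,\|f-f'\|_{L^2}^2\,.
\]
\end{Corollary}

\begin{Remark}\label{r-circle}\rm
Consider the circle of radius $t\le r/(25M)$ about $z$. Let $k$ be the number of supports that contain it and $m$ the number that meet it in a proper arc. For almost every $z$, the above proof shows that
\[
2k+m=2u(z)=\rd\big(2W_tf(z)\big)\,.
\]
For robust arrangements of disks, the readings on the circle determine $m$~\cite[Corollary~4.5]{KL} but in general not $k$. The value $W_tf(z)$ depends only on the means of $f$ over the smaller concentric circles, and it supplies $k$.
\end{Remark}

\section{Recovering parities from anonymous counts}\label{s-parity}

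Theorem~\ref{t-wave} gives the exact count only when the total error is small, a requirement that becomes more severe as the region grows. We now develop a method that needs only a local error bound and applies in all even dimensions.

Fix a parameter $T\ge3$ and put $\rho:=r/T$. Take the standard (Freudenthal) triangulation of $\R^d$ with vertex set $\rho\Z^d$, in which each cube is cut into $d!$ simplices. Move each vertex $z$, independently of the others, to a uniformly random point of $B(z,\eps_d\rho)$. We choose the constant $\eps_d\in(0,1)$ so small that the piecewise affine extension of the displacement is always $\frac12$-Lipschitz. The moved simplices then triangulate $\R^d$, and they have diameters at most $C\rho$ and heights at least $c\rho$.

\subsection{The Euler characteristic as a sum of parities}

For a simplex $\tau$ and a set $K$, let $o_\tau(K)$ be $1$ if $K$ contains an odd number of the moved vertices of $\tau$, and $0$ otherwise. We also define the integer weights
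\[
w_\tau:=\sum_{\sigma\supseteq\tau}(-1)^{\dim\sigma-\dim\tau}\,2^{\,d-\dim\sigma}\,.
\]
For example, in the plane the weight is $1$ for triangles, $0$ for edges and $-2$ for vertices.

\begin{Lemma}\label{l-parity}
If $T\ge C$, then for every $r$-regular set $K$ and every position of the moved vertices,
\[
2^d\chi(K)=\sum_\tau w_\tau\,o_\tau(K)\,.
\]
Moreover, $w_\tau=0$ whenever $d-\dim\tau$ is odd.
\end{Lemma}

\textbf{Proof.} Let $\hat\delta$ be the piecewise affine interpolant of $\delta$ on the moved triangulation. Then $|\hat\delta-\delta|\le C\rho<r/4$. By (F2), $|\nabla\hat\delta-\nabla\delta|\le C\rho/r\le1/2$ on each $d$-simplex that meets $\{|\delta|\le r/4\}$. Along every normal segment $y+s\nu(y)$, $|s|\le r/4$, the function $\hat\delta$ therefore decreases strictly from a positive value to a negative one, and its zero depends continuously on $y$. It follows that $\{\hat\delta\ge0\}$ is homeomorphic to $K$.

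The set $\{\hat\delta\ge0\}$ deformation retracts onto the union of the simplices all of whose vertices are in $K$: one scales the barycentric coordinates of the other vertices down to $0$ and renormalizes. Hence
\[
\chi(K)=\sum_\sigma(-1)^{\dim\sigma}\prod_{v\in\sigma}\one_K(v)\,.
\]
Write $\one_K(v)=(1-t_v)/2$ with $t_v=\pm1$, so that $\prod_{v\in\tau}t_v=1-2o_\tau(K)$. Expanding the product gives
\[
\prod_{v\in\sigma}\one_K(v)=2^{-\dim\sigma}\sum_{\emptyset\ne\tau\subseteq\sigma}(-1)^{\dim\tau}o_\tau(K)\,,
\]
and the first claim follows.

The second claim is a form of the Dehn--Sommerville relations~\cite{Klee}. The open star of any simplex $\gamma$ is an open $d$-cell, so $\sum_{\sigma\supseteq\gamma}(-1)^{\dim\sigma}=(-1)^d$. The polynomial $G(x):=\sum_{\sigma\supseteq\tau}x^{\dim\sigma-\dim\tau}$ thus satisfies
\[
G(-1-x)=\sum_{\tau\subseteq\gamma\subseteq\sigma}(-1)^{\dim\sigma-\dim\tau}x^{\dim\gamma-\dim\tau}=(-1)^{d-\dim\tau}G(x)\,.
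\]
If $d-\dim\tau$ is odd, then $w_\tau=2^{d-\dim\tau}G(-\frac12)=0$.\qed

\subsection{A linear filter for parities}

For even $d$, Lemma~\ref{l-parity} reduces our task to finding $\sum_io_\tau(K_i)$ for the simplices of even dimension. The values of $f$ at the vertices of $\tau$ do not determine this sum when $\dim\tau\ge2$. On half-spaces, however, the parity is well approximated by a linear functional of the indicator function, and a linear functional can be applied directly to $f$.

Let $\mu$ be the odd signed measure on $\R$ given by
\[
d\mu(s):=\frac{e^{-|s|/T^4}-e^{-T^4|s|}}{\pi s}\,ds\,.
\]
Its total variation is $\frac{16}\pi\log T$, and
\begin{equation}\label{e-S}
\int e^{isy}\,d\mu(s)=iS(y),\qquad S(y):=\frac2\pi\big(\arctan(T^4y)-\arctan(y/T^4)\big)\,.
\end{equation}
Let $\tau$ have even dimension $k$ and moved vertices $v_0,\dots,v_k$, listed in a fixed order. For $s=(s_1,\dots,s_k)\in\R^k$ put $s_0:=1$, $\lambda_j:=s_j/(s_0+\dots+s_k)$ and $|\lambda|:=\sum_{j=0}^k|\lambda_j|\ge1$. For a bounded Borel function $F$ we define
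\[
L_\tau F:=(-1)^{k/2}\int_{\R^k}\sgn(\lambda_0)\,F(\lambda_0v_0+\dots+\lambda_kv_k)\,d\mu^{\otimes k}(s)\,.
\]
For $k=0$ this means $L_\tau F=F(v_0)$.

\begin{Lemma}\label{l-filter}
Let $k\le d$ be even.
\begin{itemize}
\item[(i)] $\int\min\{|\lambda|,T\}\,d|\mu|^{\otimes k}\le C\log^kT$.
\item[(ii)] Let $\phi$ be an affine function with $\phi(v_0)\ne0$ and $T^{-2}\le|\phi(v_j)/\phi(v_0)|\le T^2$ for all $j$, and let $H:=\{\phi\ge0\}$. Then $|L_\tau\one_H-o_\tau(H)|\le C/T$.
\end{itemize}
\end{Lemma}

For $k=2$, the limit of (ii) as $T\to\infty$ is a version of the fact that a real line encloses logarithmic area $\pm\pi^2/2$. That fact was used by Passare~\cite{Passare} and is the simplest case of Mikhalkin's quantum index~\cite{Mikhalkin}.

\textbf{Proof.} The case $k=0$ is trivial, so let $k\ge2$.

(i) Suppose that $|\lambda|>\alpha\ge6k$, and let $|s_j|$ be the largest of $|s_1|,\dots,|s_k|$. Then $|s_j|\ge1/(2k)$, because otherwise $|\lambda|\le3$. Hence $|s_0|+\dots+|s_k|\le3k|s_j|$ and $|s_0+\dots+s_k|\le3k|s_j|/\alpha$. When the other coordinates are fixed, this confines $\log|s_j|$ to an interval of length $C/\alpha$. The density of $|\mu|$ is at most $1/(\pi|s|)$, so
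\[
|\mu|^{\otimes k}\{|\lambda|>\alpha\}\le C\alpha^{-1}\log^{k-1}T\qquad(\alpha\ge6k)\,.
\]
For $\alpha<6k$ we use the total mass, which is at most $C\log^kT$. Integration over $0<\alpha<T$ gives (i).

(ii) Put $a_j:=\phi(v_j)$. We claim that
\begin{equation}\label{e-signs}
\Big|L_\tau(\sgn\phi)-\prod_{j=0}^k\sgn a_j\Big|\le\frac CT\,.
\end{equation}
Both terms are odd in $\phi$ and unchanged by positive scaling, so we may assume $a_0=1$. The integrand in $L_\tau(\sgn\phi)$ is then $\sgn(1+s_1a_1+\dots+s_ka_k)$. We write $\sgn y=\frac2\pi\int_0^\infty\sin(Ry)\,dR/R$, where the partial integrals are uniformly bounded. Since $k$ is even, \eqref{e-S} and dominated convergence give
\[
L_\tau(\sgn\phi)=\Big(\prod_{j=1}^k\sgn a_j\Big)\,\frac2\pi\int_0^\infty\frac{\sin R}R\,Q(R)\,dR,
\qquad Q(R):=\prod_{j=1}^kS(R|a_j|)\,.
\]
On $(0,\infty)$ the function $S$ takes values in $[0,1]$, first increases and then decreases, and satisfies $1-S(y)\le(y+1/y)/T^4$. Hence $Q$ has total variation at most $2k$, and
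\[
0\le1-Q(R)\le\min\{1,\ k(R+1/R)/T^2\}\,.
\]
The integral of $(1-Q(R))\sin(R)/R$ is therefore at most $1/T$ in absolute value over $(0,1/T)$ and at most $2k/T$ over $(1/T,T)$. Over $(T,\infty)$ it is at most $C/T$, by integration by parts. This proves~\eqref{e-signs}.

Finally, $\one_H=\frac12(1+\sgn\phi)$ outside $\{\phi=0\}$, which corresponds to a null set of $s$. Also $o_\tau(H)=\frac12(1+\prod_j\sgn a_j)$, because the number of vertices is odd. It remains to apply~\eqref{e-signs} to $\phi$ and to the constant function $1$.\qed

We now pass from half-spaces to curved supports and from exact to perturbed data.

\begin{Proposition}\label{p-local}
Let $T\ge C$, let $\cK$ be an $(r,M)$-configuration with count function $f$, and let $F$ be a bounded Borel function. For every simplex $\tau$ of even dimension,
\[
\Pr\Big[\rd(L_\tau F)\ne\sum_io_\tau(K_i)\Big]\le C\log^dT\,\Big(\frac MT+\|F-f\|_\rho\Big)\,.
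\]
\end{Proposition}

\textbf{Proof.} Let $k=\dim\tau$ and let $z$ be an unmoved vertex of $\tau$. All the $v_j$ lie in $B(z,C_1\rho)$ for a constant $C_1\ge1$, and we may assume $C_1\rho\le r/4$. For fixed $s$, the random point $\sum_j\lambda_jv_j$ lies in $B(z,C_1|\lambda|\rho)$. Its density is at most $C(|\lambda|\rho)^{-d}$, as we see by conditioning on all vertices except one with the largest $|\lambda_j|$. Consequently, for every nonrandom bounded Borel function $g$,
\begin{equation}\label{e-mean}
\E|L_\tau g|\le C\int\Big(\avg_{B(z,C_1|\lambda|\rho)}|g|\Big)\,d|\mu|^{\otimes k}\,.
\end{equation}
In particular, $\E|L_\tau(F-f)|\le C\log^dT\,\|F-f\|_\rho$.

Next we flatten the supports at $z$. Call $K_i$ \emph{near} if $|\delta_i(z)|\le r/4$, and in this case put $\phi_i(x):=\delta_i(z)+\nabla\delta_i(z)\cdot(x-z)$. Otherwise let $\phi_i$ be the constant $\delta_i(z)$. Put $H_i:=\{\phi_i\ge0\}$ and $f_z:=\sum_i\one_{H_i}$. By Lemma~\ref{l-basic}\,(i), at most $CM$ of the $H_i$ are nonempty.

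Let $R\le r/4$. If $K_i$ is not near, then it coincides with $H_i$ in $B(z,R)$. If it is near, then (F2) gives $|\delta_i-\phi_i|\le R^2/r$ in this ball, so there $K_i$ and $H_i$ differ only within the slab $\{|\phi_i|\le R^2/r\}$. Together with the trivial bound $|f-f_z|\le CM$, this shows that
\[
\avg_{B(z,R)}|f-f_z|\le CM\min\{R/r,1\}\qquad\text{for all }R>0\,.
\]
From~\eqref{e-mean} and Lemma~\ref{l-filter}\,(i) we get $\E|L_\tau(f-f_z)|\le C(M/T)\log^dT$. Thus
\begin{equation}\label{e-flat}
\E|L_\tau(F-f_z)|\le C\log^dT\,\big(M/T+\|F-f\|_\rho\big)\,.
\end{equation}

Outside an event of probability at most $CM/T$, we have $|\phi_i(v_j)|>C_1^2\rho/T$ for all near $K_i$ and all $j$. Assume that this holds. For near supports $|\delta_i(v_j)-\phi_i(v_j)|\le C_1^2\rho/T$, so $o_\tau(K_i)=o_\tau(H_i)$ for every $i$. Moreover, $|\phi_i(v_j)-\phi_i(v_l)|\le2C_1\rho$, so all ratios $|\phi_i(v_j)/\phi_i(v_l)|$ are at most $1+2T\le T^2$. Applying Lemma~\ref{l-filter}\,(ii) to the nonempty $H_i$, we obtain
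\[
\Big|L_\tau f_z-\sum_io_\tau(K_i)\Big|\le CM/T\,.
\]
We may assume that this bound is at most $1/4$, since otherwise the proposition is trivial. Rounding $L_\tau F$ then gives the correct integer unless $|L_\tau(F-f_z)|\ge1/4$. Markov's inequality and~\eqref{e-flat} finish the proof.\qed

\section{Exact counting from samples}\label{s-exact}

In a large region, some simplices may well be decoded incorrectly, and the agent does not know which ones. The next lemma shows that rare local errors leave a certain winding number unchanged.

\begin{Lemma}\label{l-winding}
For every integer $D\ge1$ there is a $p_D>0$ with the following property. Let $(Z_\tau)$ be a finite family of integer-valued random variables, each a function of some members of a family of independent variables. Suppose that each $Z_\tau$ shares arguments with at most $D$ others and that $\Pr[Z_\tau\ne0]\le p_D$. Then the loop $\theta\mapsto\E\exp(i\theta\sum_\tau Z_\tau)$, $0\le\theta\le2\pi$, avoids $0$ and has winding number $0$ about it.
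\end{Lemma}

We use the criterion of Koteck\'y and Preiss~\cite{KP}. Consider a finite set of objects $\gamma$, called polymers, with complex weights $\zeta(\gamma)$ and a reflexive and symmetric incompatibility relation $\nsim$. Suppose that there are numbers $a(\gamma)\ge0$ such that
\begin{equation}\label{e-KP}
\sum_{\gamma'\nsim\gamma}|\zeta(\gamma')|\,e^{a(\gamma')}\le a(\gamma)\qquad\text{for all }\gamma\,.
\end{equation}
Then $\sum_\Gamma\prod_{\gamma\in\Gamma}\zeta(\gamma)\ne0$, where $\Gamma$ runs over the sets of pairwise compatible polymers, including the empty set. For the relation of such criteria to the Lov\'asz local lemma, see~\cite{SS}.

\textbf{Proof.} For $0\le s\le1$ put
\[
\Xi_s(\theta):=\E\prod_\tau\big(1+s(e^{i\theta Z_\tau}-1)\big)\,.
\]
This is a homotopy from the constant loop $1$ to the loop in question, so it suffices to show that it never vanishes.

Join two indices by an edge when their variables share an argument. Let the polymers be the nonempty connected sets of indices, two of them being incompatible when their union is connected. Expand the product and factor each term over its connected components, which are independent. This gives
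\[
\Xi_s(\theta)=\sum_\Gamma\prod_{\gamma\in\Gamma}\zeta(\gamma),\qquad
\zeta(\gamma):=\E\prod_{\tau\in\gamma}s(e^{i\theta Z_\tau}-1)\,.
\]
A polymer of size $m$ contains at least $m/(D+1)$ pairwise nonadjacent indices, so $|\zeta(\gamma)|\le(2p_D^{1/(D+1)})^m$. A given index lies in at most $D^{2m}$ polymers of size $m$, since each is traced out by a walk around a spanning tree. Any polymer incompatible with $\gamma$ contains one of at most $(D+1)|\gamma|$ indices. With $a(\gamma):=|\gamma|$, the left-hand side of~\eqref{e-KP} is therefore at most
\[
(D+1)|\gamma|\sum_{m\ge1}\big(2eD^2p_D^{1/(D+1)}\big)^m\,,
\]
which is at most $|\gamma|$ when $p_D$ is small enough.\qed

Let $d$ be even and let $c_0>0$ be a constant. Given $\Omega$, $r$, $M$ and a bounded Borel function $F$, we define an estimate of $\chi(\cK)$ as follows.\smallskip

\textbf{Procedure 1}
\begin{enumerate}
\item Put $T:=c_0^{-1}M\log^dM$ and $\rho:=r/T$, and form the random triangulation of Section~\ref{s-parity}.
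\item Let $X:=\sum_\tau w_\tau\rd(L_\tau F)$, where $\tau$ runs over the finitely many simplices of even dimension that have an unmoved vertex within distance $\rho$ of $\Omega$.
\item Return $2^{-d}$ times the winding number about $0$ of the loop $\theta\mapsto\E e^{i\theta X}$, $0\le\theta\le2\pi$.
\end{enumerate}

The output is a deterministic function of the data. We make no claim about the cost of evaluating the expectation in step~3.

\begin{Theorem}\label{t-winding}
For every even $d$ there is a $c_0>0$ with the following property. Let $\cK$ be an $(r,M)$-configuration in $\R^d$ with count function $f$, and let $F$ be a bounded Borel function with
\[
\|F-f\|_\rho\le\frac{c_0}{\log^dM},\qquad\text{where }\rho=\frac{c_0\,r}{M\log^dM}\,.
\]
Then the loop in Procedure~1 avoids $0$, and the procedure returns $\chi(\cK)$.
\end{Theorem}

\textbf{Proof.} Since $M\ge2$, a small $c_0$ makes $T$ as large as Section~\ref{s-parity} requires. Simplices of odd dimension have weight $0$, and the other simplices omitted in step~2 have no moved vertex in $\Omega$. By Lemma~\ref{l-parity},
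\[
X=2^d\chi(\cK)+\sum_\tau Z_\tau,\qquad Z_\tau:=w_\tau\Big(\rd(L_\tau F)-\sum_io_\tau(K_i)\Big)\,.
\]
Each $Z_\tau$ is an integer that depends only on the moved vertices of $\tau$, and each simplex shares a vertex with at most $D=D(d)$ others. For $c_0<1$ we have $\log T\le C(1+\log(1/c_0))\log M$, so Proposition~\ref{p-local} gives
\[
\Pr[Z_\tau\ne0]\le Cc_0\big(1+\log(1/c_0)\big)^d\,.
\]
This is at most $p_D$ when $c_0$ is small enough. By Lemma~\ref{l-winding}, $\E e^{i\theta X}$ is the product of $e^{i\theta2^d\chi(\cK)}$ and a nonvanishing loop of winding number $0$.\qed

Theorem~\ref{t-winding} allows errors of any origin, faulty readings included, provided that their local mean is small. For the errors of Definition~\ref{d-sample} it gives our sampling theorem.

\begin{Theorem}\label{t-sampling}
For every even $d$ there is a $c>0$ such that, for every $(r,M)$-configuration $\cK$ in $\R^d$, any sample of resolution
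\[
h\le\frac{c\,r}{M^2\log^{2d}M}
\]
determines $\chi(\cK)$: Procedure~1, applied to the interpolant, returns this number. In particular, if the supports are contractible, it returns the number of landmarks.
\end{Theorem}

\textbf{Proof.} Let $c_0$ and $\rho$ be as in Theorem~\ref{t-winding}, with $c_0$ so small that $\rho\le r/10$. For small $c$ we have $h\le\rho$, and Lemma~\ref{l-basic}\,(ii) gives $\|\tilde f-f\|_\rho\le CMh/\rho\le Cc/(c_0\log^dM)$. This is at most $c_0/\log^dM$ once $c\le c_0^2/C$.\qed

\section{Hiding a landmark}\label{s-sharp}

It remains to show that the above resolution is needed. The idea is to cut one disk into many thin sectors and to attach each sector to a different support. Those supports stay regular, and only the tips of the sectors are left over. We then mask the tips with a pattern of thin stripes.

\begin{Theorem}\label{t-sharp}
Let $d$ be even, let $M\ge C$, and let $\Omega$ contain a ball of radius $Cr$. There are $(r,M)$-configurations $\cK,\cK'$ with $\chi(\cK)\ne\chi(\cK')$ whose count functions $f,f'$ agree at some point of every ball of radius $Cr/M^2$. If $d=2$, then all supports are smooth and convex, $\cK'$ has exactly one more of them than $\cK$, and $\|f-f'\|_{L^2}^2\le C(r/M)^2$.
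\end{Theorem}

\textbf{Proof.} We begin in the plane, with polar coordinates $(s,\varphi)$. Let $a$ and $b$ be large integer constants, let $m\ge100a$ be an integer, and put $\eps:=a/m$ and $\eta:=\eps/(bm)$. The implied constants below are independent of $a$, $b$ and $m$. Fix a smooth $\psi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.

\emph{Absorbing a disk.} Smoothing $\max\{1,1/(2\cos\varphi)\}$ near $\pm\pi/3$, we obtain a smooth, even and convex function $g\ge1$ on $(-\pi/2,\pi/2)$ that equals $1$ on $[-\pi/4,\pi/4]$ and $1/(2\cos\varphi)$ near $\pm\pi/2$. Let
\[
A:=\{0\}\cup\{(s,\varphi):|\varphi|<\pi/2,\ s\,g(\varphi)\le1\}\,.
\]
Near the origin $A$ coincides with the disk $\{s\le2\cos\varphi\}$, and $g+g''>0$. Hence $A$ is convex, and its boundary is smooth with positive curvature. It lies in the unit disk and meets each circle of radius $s\in(0,1]$ in an arc $|\varphi|\le\beta(s)$. Here $\pi/4\le\beta(s)<\pi/2$, and $\beta(s)=\arccos(s/2)$ for small $s$.

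Let $\omega$ be a smooth $2\pi$-periodic function equal to $0$ on $[-\pi/2,-\pi/4]$ and to $1$ on $[\pi/4,\pi/2]$. Define
\[
\Phi(s,\varphi):=(s,\varphi-\alpha),\qquad\alpha:=\frac{2\pi}m\,\psi(s/\eps)\,\omega(\varphi),\qquad A':=\Phi(A)\,.
\]
The function $\alpha$ vanishes for $s\le\eps$, and its Cartesian derivatives of order $j\le2$ are $O(1/(ms^j))$. So $\Phi$ differs from the identity on the unit disk by $O(1/(m\eps))=O(1/a)$ in the $C^2$ norm. For large $a$, the boundary of $A'$ is therefore smooth and has curvature between two positive absolute constants. Also $A'\subset A$, and $A\setminus A'$ meets the circle of radius $s\le1$ in the half-open arc
\[
\beta(s)-\frac{2\pi}m\,\psi(s/\eps)<\varphi\le\beta(s)\,.
\]
The rotations of this arc by the multiples of $2\pi/m$ are disjoint, and they cover the circle when $s\ge2\eps$.

We put the $m$ rotations of $A$ into $\cK$. Into $\cK'$ we put the $m$ rotations of $A'$ and the closed unit disk. At this stage $f'-f=\one_V$ for a set $V\subset B(0,2\eps)$.

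\emph{Masking the remainder.} Let $D$ be the closed unit disk centered at $(0,-1)$. Obtain $D'$ from it by lowering its upper boundary at abscissa $x_1$ by $\eta\,(1-\psi(|x_1|/(2\eps)))$. This changes the curvature by $O(\eta/\eps^2)=O(1/a)$, so $D'$ is again smooth and convex. For $|j|\le2bm$, we add $D+(0,2j\eta)$ to $\cK$ and $D'+(0,2j\eta)$ to $\cK'$. The corresponding translates of $D\setminus D'$ are disjoint, and their union $U$ lies in $B(0,7\eps)$. Now
\[
f'-f=\one_V-\one_U\,.
\]
Every vertical segment of length $4\eta$ contains a point outside $U$. If the segment lies in $B(0,2\eps)$, it also contains a point of $U$. Hence $f=f'$ at some point of every ball of radius $2\eta$ that is contained in $V$ or disjoint from $V$.

The boundary of $V$ is contained in the circles $s=\eps$ and $s=2\eps$ together with the rotations, by multiples of $2\pi/m$, of the two curves
\[
\varphi=\beta(s),\qquad\varphi=\beta(s)-\frac{2\pi}m\,\psi(s/\eps)\qquad(\eps\le s\le2\eps)\,.
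\]
For small $\eps$ we have $d\varphi/ds=O(1)$ on both curves. The part of $\partial V$ in any ball $B$ of radius $\eps/m$ is thus covered by $O(1)$ arcs of length $O(\eps/m)$, and its $2\eta$-neighborhood occupies a fraction $O(1/b)$ of $B$. For large $b$, the ball $B$ consequently contains a ball of radius $2\eta$ that misses $\partial V$. We conclude that $f=f'$ at some point of every ball of radius $\eps/m=a/m^2$.

Now fix $a$ and $b$. All supports are $r_0$-regular for an absolute constant $r_0\le1/4$, and each list has at most $(4b+3)m$ members. Moreover, $\|f-f'\|_{L^2}^2\le49\pi\eps^2$. Taking $m:=\lfloor M/(4b+3)\rfloor$, scaling by $r/r_0$ and translating into $\Omega$ proves the planar case.

\emph{Higher dimensions.} For even $d\ge4$, translate the unscaled planar configurations by $(0,4)$, so that they lie in $\{x_2\ge1\}$. Replace each support $K$ by
\[
\{(x_1,w)\in\R\times\R^{d-1}:(x_1,|w|)\in K\}\,.
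\]
This set is homeomorphic to $K\times S^{d-2}$ and has Euler characteristic $2$. The map $(x_1,w)\mapsto(x_1,|w|)$ is $1$-Lipschitz, and it is isometric on each half-plane bounded by the $x_1$-axis. The new supports are therefore $r_0$-regular, and the counts still agree somewhere in every ball of radius $a/m^2$. We finish by scaling as before.\qed

For $h\ge Cr/M^2$ and any admissible set $P$, these two configurations have a common sample of resolution $h$: each reading can be taken at a nearby point where $f=f'$. If $P$ is chosen inside $\{f=f'\}$, even the exact readings coincide. Thus the resolution in Theorem~\ref{t-sampling} is optimal up to the factor $\log^{2d}M$, and Corollary~\ref{c-stable} is optimal up to its numerical constant.

Evenness of $d$ entered the proof of Theorem~\ref{t-winding} only through the vanishing of $w_\tau$ on simplices of odd dimension. It cannot be dropped.

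\begin{Proposition}\label{p-odd}
Let $d$ be odd and let $\Omega$ contain a closed ball of radius $5r$. There are $(r,2)$-configurations $\cK,\cK'$ with $\chi(\cK)\ne\chi(\cK')$ that have a common sample of resolution $h$ for every $h>0$ and every admissible $P$.
\end{Proposition}

\textbf{Proof.} Center the ball at the origin. Let $\cK$ consist of the shell $\{r\le|x|\le5r\}$, and let $\cK'$ consist of the shells $\{r\le|x|\le3r\}$ and $\{3r\le|x|\le5r\}$. Each shell is $r$-regular and has Euler characteristic $\chi(S^{d-1})=2$. The counts agree off the sphere $|x|=3r$, which is nowhere dense.\qed

In dimension one this is the ambiguity between a single interval and two abutting ones, which the robustness hypothesis of~\cite{KL} excludes. In even dimensions a shell has Euler characteristic $0$, and splitting it does not change $\chi(\cK)$.

We do not know whether the logarithmic factor in Theorem~\ref{t-sampling} can be removed. The construction of Theorem~\ref{t-sharp} uses the freedom to choose the shapes of the supports and the points at which the readings are taken. A coarser resolution may therefore suffice when the supports are known to be round disks, or when exact readings are taken at carefully designed positions.

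\end{document}
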